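# Sharp Average Reward Regret against Random Limited-Memory Opponents in Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An opponent that reacts to the learner's last $m$ actions induces an MDP with $A^m$ states, where $A$ is the number of learner actions. Known regret bounds are vacuous until the horizon $T$ exceeds this number. We ask what happens when the opponent is typical, meaning that its mixed actions in different states are independent draws from a prior. For every nontrivial stage game and horizons exponential in $m$, we find a threshold at $T=e^{Hm}$, where $H\le\log A$ is the entropy of an explicit distribution over actions. Below the threshold, the optimal expected regret is $(\kappa+o(1))T/\log^{3/2}T$, with an explicit constant $\kappa$ that does not depend on $m$. Above it, the optimal expected regret is $o(T/\log^2T)$, even when almost all states remain unvisited. The expectation is driven by rare opponents. Up to $o(T/\log^2T)$, the optimal regret is $\chi T(\log^{-2}T-(Hm)^{-2})_+$ against a fraction $\rho$ of opponents and zero against almost all others, with $\chi$ and $\rho$ explicit. One algorithm attains all of these rates, and it can be run without knowing $m$.

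## 1 Introduction

Most guarantees for playing against a limited-memory opponent are worst-case guarantees. Masoumian and Wright (2024) model this problem as average reward RL. They call an opponent *self-oblivious* if it depends only on the learner's last $m$ actions. Against such an opponent, with unknown $m<M$, they obtain regret $\tilde O(M(\mathsf{sp}(h^*)A^{m+1})^{3/2}\sqrt T)$, where the span of the optimal bias satisfies $\mathsf{sp}(h^*)\le m$. For general opponents they prove that exponential dependence on $m$ is necessary, using one specially designed game and an opponent that hides a reward behind one secret history.

**Main Question.** How much regret does a *typical* self-oblivious opponent cause in a *given* stage game? We draw the opponent's mixed action independently in each state, and ask for the best achievable regret.

The answer comes from the structure of best responses, which are cycles of a de Bruijn graph. Long cycles earn close to a constant $v$ per round. With probability about $1-\rho$, some very short cycle earns more than $v$, and the learner finds it easily. With probability about $\rho$, no cycle reaches $v$. The optimal gain is then about $v-\chi/(Hm)^2$, while a learner with $T<e^{Hm}$ rounds can earn only about $v-\chi/\log^2T$.

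A third case is rare but dominates the expected regret. With probability of order $\log^{-1/2}T$, a single cycle of length of order $\log T$ beats $v$ by about $1/\log T$, and is too long to be found. This gives the rate $T/\log^{3/2}T$.

**Application.** The threshold $e^{Hm}$ acts as an effective number of states, and it depends on the payoffs. Under the uniform prior it equals $2^m$ in Matching Pennies, but only about $1.5^m$ in the Prisoner's Dilemma with payoffs $1,\frac23,\frac13,0$. We also show that selecting the memory length costs nothing to leading order.

Section 2 defines the setting and Section 3 gives the algorithm. Section 4 states the main theorem and analyzes the algorithm. Section 5 proves the lower bounds, and Section 6 treats unknown memory. The lemmas are proved in Appendix A.

### 1.1 Related Work

**Average Reward and Repeated Games.** The best regret bounds for tabular MDPs have leading term $\tilde O(\sqrt{\mathsf{sp}(h^*)SAT})$ (Boone and Zhang, 2024; Zamir et al., 2026). Bounds for deterministic MDPs (Ortner, 2010) and Bayesian bounds (Ouyang et al., 2017) also grow polynomially in the number of states $S$. All are vacuous for $T<A^m$. Other work avoids the exponential cost by restricting the comparator (Arora et al., 2012; Liu et al., 2026) or the opponent's form (Malik et al., 2022; Ahmadi et al., 2026). We keep the full best response as the comparator and put a prior on the opponent, as Berry et al. (1997) do for bandits with infinitely many arms.

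**Random Mean Cycles.** The closest work concerns the complete graph on $n$ vertices with exponential weights. Mathieu and Wilson (2013) found the dichotomy between short and long optimal cycles, and the $\ell^{-3/2}$ law behind it. Ding et al. (2015) found the $\log^{-2}n$ correction to the optimal mean, with a finer error term than ours. Theorem 4.2 is the counterpart for de Bruijn graphs, where $\log n$ has to be replaced by $Hm$. From these papers we borrow the exclusion of unusually heavy subpaths and the decomposition of overlapping cycles into excursions. They do not consider learning.

**Search in Random Trees.** Karp and Pearl (1983), Aldous (1992) and Pemantle (2009) study the cost of finding good paths in a randomly weighted tree. We use Pemantle's device of charging a path to the first of its vertices that is inspected. The term $\chi/\log^2T$ is the correction of Brunet and Derrida (1997); see Gantert et al. (2011) and Bérard and Gouéré (2011). Our moment computations in a strip follow this literature, as well as Mogulskii (1974) and Fang and Zeitouni (2010). The entropy threshold and the rate $T/\log^{3/2}T$ arise from merging paths and from cycles, neither of which a tree has. To our knowledge both are new.

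## 2 Notation and Problem Setting

### 2.1 Opponents, Cycles, and Regret

The players have finite action sets $\mathcal A$ and $\mathcal B$, with $A=|\mathcal A|\ge2$. The learner's utility $U:\mathcal A\times\mathcal B\to[0,1]$ is extended linearly to mixed actions. We assume that no row of $U$ is constantly equal to $\max U$. Otherwise that action is always optimal and there is nothing to learn.

The state $s_t\in\mathcal S=\mathcal A^m$ lists the learner's last $m$ actions, and $s_1$ is fixed. In round $t$ the learner plays $A_t$ and then observes $B_t\sim\psi(s_t)$. The mixed actions $\psi(s)$ are drawn once, independently, from a prior $\nu$ with a positive bounded density on $\Delta_{\mathcal B}$. The learner knows $U$, $\nu$ and $T$, and until Section 6 also $m$. With $g^*$ the optimal gain against $\psi$, the regret is
$$\mathsf{Reg}=Tg^*-\sum_{t=1}^TU(A_t,B_t).$$

Each pair $(s,a)$ is an edge of the de Bruijn graph, with mean reward $U(a,\psi(s))$. The *states of a walk* are the states that its edges leave. A *path* is a walk whose states are distinct, so its edge rewards are independent. A *cycle* is a closed path, up to rotation. The states of a cycle are the length-$m$ windows of the periodic extension of its action word. Every state can be reached from every other in $m$ steps, so $g^*$ is the largest mean reward of a cycle.

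Throughout, $U$, $\nu$ and $\tau>0$ are fixed, $T=\lceil e^{\tau m}\rceil$, and $m\to\infty$. Positive constants $c,C$ may change from line to line but do not depend on $m$. A quantity is *negligible* if it is $O(m^{-k})$ for every $k$. "With high probability" means with probability tending to one, and $o_{\mathbb P}$ refers to convergence in probability.

### 2.2 Constants of the Stage Game

For $q\sim\nu$, let $\Lambda(x)=\log\sum_a\mathbb E e^{xU(a,q)}$. The ratio $\Lambda(x)/x$ diverges as $x\downarrow0$, and tends to $\max U$ from below as $x\to\infty$. It therefore has a minimizer $\theta>0$, which is unique because $\Lambda$ is strictly convex. Define
$$v=\frac{\Lambda(\theta)}{\theta}=\Lambda'(\theta),\qquad \sigma^2=\theta^2\Lambda''(\theta),\qquad p(a)=\mathbb Ee^{\theta(U(a,q)-v)},\qquad H=-\sum_ap(a)\log p(a).$$
Then $p$ is a distribution of full support, so $0<H\le\log A$ and $p_{\max}:=\max_a p(a)<1$. For independent $q_i\sim\nu$, let
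$$\rho=\prod_w\mathbb P\Big(\sum_{i=1}^{|w|}U(w_i,q_i)<|w|v\Big),\qquad \chi=\frac{\pi^2\sigma^2}{2\theta},\qquad \kappa=\frac{2\rho H^{3/2}}{3\theta\sigma\sqrt{2\pi}}.$$
The product runs over words that are not powers of shorter words, taken up to rotation.

The *weight* of an edge is $\xi(s,a)=\theta(U(a,\psi(s))-v)\in[-\theta,\theta]$. For a walk $P$, write $|P|$ for its length and $\xi(P)$ for its total weight. For a word, state or walk, $p(\cdot)$ is the product of $p$ over its actions. Thus $\mathbb Ee^{\xi(P)}=p(P)$ for every path.

A cycle $\gamma$ has *score* $z(\gamma)=\xi(\gamma)/|\gamma|$, and is *lucky* if $z(\gamma)\ge0$. The best score is $z^*=\theta(g^*-v)$. We also write $\epsilon_L=\pi^2\sigma^2/(2L^2)$.

### 2.3 Change of Measure

Under $\mathsf Q$, let $(a_i,X_i)$ be i.i.d. with
$$\mathbb E_{\mathsf Q}f(a_1,X_1)=\sum_a\mathbb E\big[e^{\xi(s,a)}f(a,\xi(s,a))\big],$$
and let $S_k=X_1+\dots+X_k$. Then $a_i\sim p$, and $X_i$ is bounded and non-lattice, with mean $0$ and variance $\sigma^2$. For any $f\ge0$ that depends on actions and edge weights, summing over action words gives
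$$\mathbb E\sum_{\text{paths }P\text{ from }s,\ |P|=k}f(P)\le\mathbb E_{\mathsf Q}[e^{-S_k}f],\qquad \mathbb E\sum_{|\gamma|=\ell}f(\gamma)\le\frac1\ell\,\mathbb E_{\mathsf Q}[e^{-S_\ell}f].\tag{1}$$
In the second bound $f$ is rotation invariant, and we use that a cycle of length $\ell$ corresponds to $\ell$ distinct words. That bound is an equality if $f$ vanishes on words that do not come from cycles.

The local limit theorem of Stone (1965) states that, for each $h>0$ and uniformly in $x$,
$$\sigma\sqrt{2\pi\ell}\;\mathsf Q(x\le S_\ell<x+h)-he^{-x^2/(2\sigma^2\ell)}\to0 .$$
Together with (1), it gives
$$\mathbb E\,\#\{\gamma:|\gamma|=\ell,\ \xi(\gamma)\ge-x\}\le Ce^x\ell^{-3/2},\tag{2}$$
$$\mathbb E\sum_{|\gamma|=\ell}z(\gamma)_+\le\mu_\ell:=\ell^{-2}\,\mathbb E_{\mathsf Q}[(S_\ell)_+e^{-S_\ell}]\sim\frac{\ell^{-5/2}}{\sigma\sqrt{2\pi}}.\tag{3}$$

Call a family of cycles *rare* if, at each length $\ell$, its defining property has $\mathsf Q$-probability at most $\ell\zeta$, for one negligible $\zeta$. Since $x_+e^{-x}\le1$, a rare family contributes at most $\sum_\ell\ell^{-2}\min\{1,\ell\zeta\}$ to the sums in (3). This is negligible.

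A state is *typical* if $|\log p(s)+Hm|\le m^{3/4}$. There are at most $e^{Hm+m^{3/4}}$ typical states. By Hoeffding's inequality, $m$ independent letters drawn from $p$ form an atypical state with probability at most $2e^{-c\sqrt m}$. The same holds for each window of the periodic extension of a $\mathsf Q$-random word of length at least $cm$, because each letter enters the window a bounded number of times.

## 3 Algorithm

Our algorithm, **C**ycles **A**nd **ST**rips ($\mathsf{CAST}$), looks for a good cycle in two ways and then commits. It enumerates the short cycles that are most likely to be lucky. It also grows a long walk whose weight stays in a slowly descending strip. Its parameters are
$$L=\min\{\log T,Hm\}-m^{4/5},\qquad \epsilon=\epsilon_L,\qquad n=\lceil L^3\log L\rceil,\qquad N=\lceil e^{m^{1/3}}\rceil .$$

To *query* a state $s$, the learner plays the word $s$ followed by one more action, and repeats this $n^3$ times. The opponent's responses at $s$ give empirical weights $\hat\xi(s,a)$ for all $a$, which are stored and reused.

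> **Algorithm 1: $\mathsf{CAST}$**
>
> 1. **Short cycles.** For every word $w$ with $p(w)\ge e^{-L}$, query all windows of its periodic extension. If $\log T>Hm+m^{4/5}$, also query all typical states.
> 2. **Strip search.** Draw $N$ independent roots from $p^{\otimes m}$. A *node* of generation $t\le n$ is a root followed by $t$ actions. Its state is its last $m$ letters. Its estimated height is $\epsilon t$ plus the estimated weight of its walk. Process the nodes generation by generation, in a fixed order. *Expand* a node, by querying its state, if
>    - it is a root or a child of an expanded node,
>    - its estimated height lies in $[-L-1,2]$, and
>    - no earlier expanded node has the same state.
> 3. **Closing.** If some node of generation $n$ was expanded, pick one, close its walk with $m$ more actions, and query the added states.
> 4. **Commitment.** Let $\mathcal D$ be the set of queried states. Repeat the cycle in $\mathcal D$ with the highest estimated score until round $T$.
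>
> If Steps 1–3 use $T/m^3$ rounds, go directly to Step 4.

## 4 Regret Analysis

**Theorem 4.1 (Main theorem).**

(a) *If $\tau<H$, the smallest expected regret of any learner is*
$$(\kappa+o(1))\,\frac{T}{\log^{3/2}T}.$$
*If $\tau>H$, it is $o(T/\log^2T)$. $\mathsf{CAST}$ attains both rates.*

(b) *For every $\tau>0$, the regret of $\mathsf{CAST}$ satisfies*
$$\mathsf{Reg}=\chi T\Big(\frac1{\log^2T}-\frac1{(Hm)^2}\Big)_+\mathbf 1\{g^*<v\}+o_{\mathbb P}\Big(\frac T{\log^2T}\Big).$$
*Every sequence of learners satisfies this relation with "$\ge$" in place of "$=$".*

The next theorem describes the event in part (b).

**Theorem 4.2 (Optimal gain).** *We have $\mathbb P(g^*<v)\to\rho\in(0,1)$. On this event,*
$$g^*=v-\frac{\chi+o_{\mathbb P}(1)}{(Hm)^2}.$$
*With high probability, if $g^*\ge v$ then every optimal cycle has length at most $\log m$.*

For comparison, the tabular bounds give nothing better than $T$ when $\tau<\log A$. If $p$ is not uniform, this range extends beyond the threshold $\tau=H$.

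**Regret Decomposition.** Let $P_T$ be the learner's walk, and put $\Delta=z^*-\xi(P_T)/T$. Then $\mathsf{Reg}-T\Delta/\theta$ is a sum of bounded martingale differences. It has mean zero and is $O_{\mathbb P}(\sqrt T)$, so it suffices to study $\Delta$. Closing $P_T$ with $m$ more edges and splitting it into cycles shows that
$$\Delta\ge-2\theta m/T.\tag{4}$$

**Short cycles and strip search.** Let $Z_k$ be the best score among cycles of length at most $k$, and $z_{\mathcal D}$ the best score among cycles in $\mathcal D$.

**Lemma 4.3.** *For $m\ge k^2$, the law of $Z_k$ does not depend on $m$ and has no atom at $0$. The numbers $\rho_k=\mathbb P(Z_k<0)$ decrease to $\rho\in(0,1)$, and $\mathbb P(z^*<0)\to\rho$. With high probability, no cycle longer than $\log m$ is lucky.*

**Lemma 4.4.** *For large $m$, Step 1 is always completed. Outside an event of negligible probability, $\mathsf{CAST}$ satisfies*
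$$z_{\mathcal D}\ge-(1+o(1))\epsilon_L\qquad\text{and}\qquad\Delta\le z^*-z_{\mathcal D}+O(m^{-3}).$$

**Tame sets.** One argument limits both the optimal gain and what a learner can collect. Let $K=\lceil m^2\log\log m\rceil$. Call $\mathcal V\subseteq\mathcal S$ *$R$-tame* if every path of length at most $2K$ whose states are typical and lie in $\mathcal V$ has weight at most $R$.

**Lemma 4.5.** *Fix any learner. Outside an event of negligible probability, $\mathcal S$ is $(Hm+m^{4/5})$-tame and $\{s_1,\dots,s_T\}$ is $(\log T+m^{4/5})$-tame.*

**Lemma 4.6.** *Let $R=\Theta(m)$ be deterministic, and fix $\delta\in(0,1)$. With high probability, the following hold simultaneously for all $R$-tame sets $\mathcal V$.*

1. *Every cycle in $\mathcal V$ that is not lucky has score at most $-(1-\delta)\epsilon_R$.*
2. *Every path $P$ in $\mathcal V$ has $\xi(P)\le-(1-\delta)\epsilon_R|P|+Cm^4$.*

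**Proof of Theorem 4.2.** Lemma 4.4, applied with any $\tau>H$, gives $z^*\ge-(1+o(1))\epsilon_{Hm}$ with high probability. On $\{z^*<0\}$, Lemmas 4.5 and 4.6 with $\mathcal V=\mathcal S$ give the matching upper bound. Lemma 4.3 gives the remaining claims. ∎

**Upper bound in Theorem 4.1(b).** On $\{z^*<0\}$, Lemma 4.4 and Theorem 4.2 give
$$z^*-z_{\mathcal D}\le(\epsilon_{\log T}-\epsilon_{Hm})_++o_{\mathbb P}(m^{-2}).$$
On $\{z^*\ge0\}$, with high probability an optimal cycle has length at most $\log m$. Step 1 then covers it, so $z_{\mathcal D}=z^*$. ∎

**Upper bound in Theorem 4.1(a).** Write $z^*-z_{\mathcal D}=D_1+D_2$, where
$$D_1=(z^*)_+-(z_{\mathcal D})_+\ge0,\qquad D_2=\min\{z^*,0\}-\min\{z_{\mathcal D},0\}\ge0.$$
By Lemma 4.4, $D_2=O(m^{-2})$ outside a negligible event. If $\tau>H$, the preceding proof also gives $D_2=o_{\mathbb P}(m^{-2})$, and hence $\mathbb ED_2=o(m^{-2})$.

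Let $\mathcal F$ be the deterministic family of cycles not covered by Step 1. Each $\gamma\in\mathcal F$ has $p(\gamma)<e^{-L}$, and therefore $|\gamma|\ge cm$. For fixed $k$ and large $m$ we have $z_{\mathcal D}\ge Z_k$, so
$$D_1\le\sum_{\gamma\in\mathcal F}\big(z(\gamma)-(Z_k)_+\big)_+.$$
If $\tau>H$, every cycle of $\mathcal F$ has an atypical state. Then $\mathcal F$ is rare, and $\mathbb ED_1$ is negligible.

Now let $\tau<H$. Put $\ell_0=(\log T)/H$ and fix $\eta\in(0,1)$. The cycles of $\mathcal F$ shorter than $(1-\eta)\ell_0$ are rare, by Hoeffding's inequality for $\log p(\gamma)$. Those that meet a cycle of length at most $k$ are also rare. Indeed, there are $O(1)$ states to meet, and a window equals a given state with $\mathsf Q$-probability at most $p_{\max}^{\min\{\ell,m\}}$.

For every other $\gamma\in\mathcal F$, the score $z(\gamma)$ is independent of $Z_k$. Hence
$$\mathbb E\big(z(\gamma)-(Z_k)_+\big)_+\le\mathbb P(Z_k\le m^{-1/2})\,\mathbb Ez(\gamma)_++\mathbb E[z(\gamma);\,z(\gamma)>m^{-1/2}].$$
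By (1), the last terms have a negligible sum, since they require $S_\ell\ge c\sqrt m$. Lemma 4.3 and (3) give
$$\mathbb ED_1\le(\rho_k+o(1))\sum_{\ell\ge(1-\eta)\ell_0}\mu_\ell=(\rho_k+o(1))\,\frac{2\,((1-\eta)\ell_0)^{-3/2}}{3\sigma\sqrt{2\pi}}.$$
Letting $k\to\infty$ and $\eta\to0$ yields $\mathbb E\Delta\le(\theta\kappa+o(1))\log^{-3/2}T$. ∎

## 5 Lower Bound

Fix any learner. Given its random seed and the history before round $t$, the values of $\psi$ outside $\{s_1,\dots,s_{t-1}\}$ are still i.i.d. with law $\nu$. Let $P$ be a path or cycle, and let $G$ be an event determined by $\psi$ on its states. Conditioning on the first round in which the learner visits one of these states gives
$$\mathbb P(G,\ P\text{ is visited})\le\mathbb P(G)\sum_{t=1}^T\mathbb P(s_t\in P).\tag{5}$$

**Lower bound in Theorem 4.1(b).** Erasing loops splits $P_T$ into cycles and one path, all with states in $\{s_1,\dots,s_T\}$. On $\{z^*<0\}$ no cycle is lucky, so Lemmas 4.5 and 4.6 give $\xi(P_T)/T\le-\epsilon_{\log T}+o_{\mathbb P}(m^{-2})$. By Theorem 4.2, on this event
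$$\Delta\ge\epsilon_{\log T}-\epsilon_{Hm}-o_{\mathbb P}(m^{-2}).$$
Inequality (4) supplies the positive part and covers the event $\{z^*\ge0\}$. ∎

For part (a), inequality (4) settles the case $\tau>H$. So let $\tau<H$, fix a small $\eta>0$, and let $J$ be the set of integers in $[(1+\eta)\ell_0,\ell_0/\eta]$. Call a cycle $\gamma$ with $|\gamma|\in J$ *regular* if

- its states are typical and $p(\gamma)\le T^{-1-\eta/2}$, and
- in its periodic extension, no subword of length $\lfloor m/2\rfloor$ occurs at two positions that differ modulo $|\gamma|$.

Let $G_\gamma$ be the event that $\gamma$ is lucky and all its subpaths have weight at most $m^{3/4}$.

**Lemma 5.1.** *In the following statements, $\gamma$ ranges over regular cycles.*

1. *$\sum_\gamma\mathbb E[z(\gamma);G_\gamma]=(1+o(1))\sum_{\ell\in J}\mu_\ell$.*
2. *$\sum_\gamma\mathbb P(G_\gamma,\ \gamma\text{ is visited})$ is negligible.*
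3. *Condition on any values of $\psi$ on $\gamma$ for which $G_\gamma$ holds. The probability that another lucky cycle with length in $J$ meets $\gamma$ is uniformly negligible.*

**Lower bound in Theorem 4.1(a).** For regular $\gamma$, let $F_\gamma$ be the event that all of the following hold:

- $G_\gamma$ occurs;
- no cycle disjoint from $\gamma$ is lucky;
- no other lucky cycle with length in $J$ meets $\gamma$;
- $\gamma$ is never visited.

On $F_\gamma$, the cycle $\gamma$ is the only lucky cycle with length in $J$, so these events are disjoint. The second condition is independent of $\psi$ on $\gamma$, and has probability at least $\mathbb P(z^*<0)$. Lemmas 4.3 and 5.1 therefore give
$$\sum_\gamma\mathbb E[z(\gamma);F_\gamma]\ge(\rho-o(1))\sum_{\ell\in J}\mu_\ell .$$

By (1), the probability that some path of length $m^4$ has weight above $m^2$ is at most $A^me^{-m^2}$. Outside this event, every path $P$ has weight at most $|P|/m^2+\theta m^4$. On $F_\gamma$ the learner traverses no lucky cycle, so loop erasure gives $\Delta\ge z(\gamma)-O(m^{-2})$. Using (4) elsewhere, we obtain
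$$\mathbb E\Delta\ge(\rho-o(1))\sum_{\ell\in J}\mu_\ell-O(m^{-2}).$$
Letting $\eta\to0$ gives $\mathbb E\Delta\ge(\theta\kappa-o(1))\log^{-3/2}T$, uniformly over learners. This completes the proof of Theorem 4.1. ∎

## 6 Application to Unknown Memory

**Proposition 6.1.** *A learner that knows only $U$, $\nu$ and $T$ can attain all the guarantees of $\mathsf{CAST}$ in Theorem 4.1.*

**Proof.** Let $M=\lfloor T^{1/10}\rfloor$, which exceeds $m$ for large $m$. Fix actions $a\ne a'$ and a nonconstant row $a_0$ of $U$. Let $w_0=a^M$. For $1\le j\le M$, let $w_j$ be $w_0$ with its $j$-th last letter replaced by $a'$. Let $u_j=U(a_0,\psi(s))$, where $s$ is the state reached after playing $w_j$.

Sample the response to each $w_j$ a total of $\lceil\sqrt T\rceil$ times, which takes $O(T^{7/10})$ rounds. By Hoeffding's inequality, all estimates $\hat u_j$ are accurate to $T^{-1/5}$ outside a negligible event.

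For $j>m$ we have $u_j=u_0$. The variables $u_m$ and $u_0$ are independent with a bounded density, so $|u_m-u_0|>4T^{-1/5}$ outside a negligible event. Hence $m$ is the largest $j$ with $|\hat u_j-\hat u_0|>2T^{-1/5}$. Now run $\mathsf{CAST}$ with this value and fresh samples. ∎

## 7 Conclusion

Against a random self-oblivious opponent, the optimal expected regret per round decays like $\log^{-3/2}T$, with a constant that does not depend on the memory. This regime ends at $T=e^{Hm}$, a horizon set by the payoffs and the prior. The same entropy $H$ determines the optimal gain.

**Future Work.** For $H<\tau<\log A$ we prove only the bound $o(T/\log^2T)$, and the true rate may be much smaller. We do not determine the expected regret at $\tau=H$. Opponents that also recall their own actions induce random transitions, so their best responses are not cycles and our argument does not cover them.

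## Appendix A. Missing Proofs

### A.1 Proof of Lemma 4.3

Two sequences with periods at most $k$ that agree on $k^2$ consecutive letters are equal. So for $m\ge k^2$, the cycles of length at most $k$ are disjoint and their scores are independent. They correspond to the words of length at most $k$ in the definition of $\rho$, so $\rho_k$ is the corresponding partial product.

A cycle that uses a nonconstant row of $U$ has a continuously distributed weight. Any other cycle has weight $\log p(\gamma)<0$. Hence there is no atom at $0$.

Each cycle is lucky with probability at most $p(\gamma)<1$, and these probabilities are summable by (2). Thus $\rho>0$. Since $v<\max U$, some loop is lucky with positive probability, so $\rho<1$. Finally, by (2), a lucky cycle longer than $k$ exists with probability $O(k^{-1/2})$, uniformly in $m$. This gives the last two claims. ∎

### A.2 A Random Walk in a Strip

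**Lemma A.1.** *Let $I$ be a closed interval of width $L+O(1)$, and let $k\le n$. For $y\in I$,*
$$\mathsf Q(y+S_j+\epsilon j\in I\text{ for all }j\le k)\le L^Ce^{-\epsilon k}.$$
*If $y$ is at distance at least $1$ from both ends of $I$, this probability is at least $L^{-C}e^{-\epsilon k}$.*

**Proof.** Let $W=L+O(1)$, $\omega=\pi/W$ and $X'=X_1+\epsilon$. For $|b|\le1$,
$$\mathbb E_{\mathsf Q}[e^{bX'}\sin\omega X']=\omega\big(\epsilon+b\sigma^2+O(L^{-2}+b^2)\big).$$
By the intermediate value theorem, this vanishes for some $b=O(L^{-2})$. The function $F(y)=e^{by}\sin\omega y$ then satisfies $\mathbb E_{\mathsf Q}F(y+X')=\lambda F(y)$, where
$$\lambda=\mathbb E_{\mathsf Q}[e^{bX'}\cos\omega X']=e^{-\epsilon+O(L^{-3})}.$$
For $k\le n$, the power $\lambda^k$ is within a factor $L^C$ of $e^{-\epsilon k}$. Also $F\le2$ on $[0,W]$, and $F\ge c/L$ on $[1,W-1]$.

For the lower bound, translate $I$ to $[0,W]$. Then $F\le0$ at every point outside $I$ that is reachable from $I$ in one step. Hence $\mathbb E_{\mathsf Q}[F(y+X');\,y+X'\in I]\ge\lambda F(y)$ on $I$, and we iterate.

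For the upper bound, choose $W$ so that $I$ translates to $[\theta+2,W-\theta-2]$. Now $F\ge0$ at every point reachable in one step, so the inequality reverses. ∎

### A.3 Proof of Lemma 4.4

We may draw the answers to all queries in advance, so that the pairs $(\psi(s),\hat\xi(s,\cdot))$ are i.i.d. By Hoeffding's inequality, all estimates are accurate to $1/n$, except with probability $2A^{m+1}e^{-2n/\theta^2}$. Call this the *accuracy event*.

Words with $p(w)\ge e^{-L}$ have length $O(m)$, and there are at most $e^L$ of each length. Counting the typical states as well when they are queried, Step 1 takes at most $Te^{-m^{4/5}/2}$ rounds.

**An ideal forest.** Give each expanded node the pair of its state, and give every other node an independent copy. Whether a node is expanded depends only on the roots and on earlier nodes, and an expanded node has a state not used before in Step 2. The pairs at the nodes are therefore i.i.d. and independent of the roots.

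Let the height $Y(u)$ be $\epsilon|u|$ plus the sum of the weights along $u$ in this forest, where $|u|$ is the generation. Call $u$ *narrow* if the heights of $u$ and its ancestors lie in $[-L,1]$, and *wide* if they lie in $[-L-2,3]$.

Let $u$ be a narrow node of generation $n$, with ancestors $u_0,\dots,u_n=u$. Call $u$ *dirty* if some $u_t$ has an atypical state, or shares its state with another wide node of generation at most $t$. On the accuracy event, every expanded node is wide. By induction on $t$, every narrow node of generation $n$ that is not dirty is then expanded.

In the forest, the first bound in (1) is an equality. By Lemma A.1, the expected number of wide nodes is at most
$$N\sum_{t\le n}e^{L+2+\epsilon t}L^Ce^{-\epsilon t}\le Ne^LL^C.\tag{6}$$
So there are at most $N^2e^L$ wide nodes outside a negligible event. In that case Steps 1–3 are not interrupted.

**Narrow nodes exist.** Let $W$ be the sum of $e^{Y(u)}$ over narrow nodes of generation $n$, and let $W_1$ be the contribution of one tree. Lemma A.1 gives $\mathbb EW_1\ge L^{-C}$. It also shows that the descendants of a node of height $y$ contribute at most $L^Ce^y$ in conditional expectation.

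Group pairs of nodes by their last common ancestor $x$. Since $Y(x)\le1$,
$$\mathbb EW_1^2\le L^C\sum_{t\le n}\mathbb E\sum_{x\text{ narrow},\,|x|=t}e^{2Y(x)}\le L^C\sum_{t\le n}\mathbb E\sum_{x\text{ narrow},\,|x|=t}e^{Y(x)}\le L^C.$$
By Chebyshev's inequality, $W\ge NL^{-C}$, except with probability at most $L^C/N$.

**Dirty nodes carry little mass.** Summing over $u$ with the factor $e^{Y(u)}$ turns an expectation into $e^{\epsilon n}$ times a $\mathsf Q$-probability. Number the root's letters $1-m,\dots,0$, so that all letters of $u$ are i.i.d. with law $p$.

Fix $t$, and consider a condition on the state of $u_t$ whose probability, given all letters and weights up to position $t-m$, is at most $\zeta$. Apply Lemma A.1 before time $t-m$ and after time $t$, and ignore the heights in between. Since $\epsilon m=o(1)$,
$$e^{\epsilon n}\,\mathsf Q(u\text{ is narrow and the condition holds})\le L^C\zeta.\tag{7}$$
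We apply (7) in three cases. Put $\zeta_0=e^{-Hm+m^{3/4}}$, which bounds $p(s)$ for every typical $s$.

*The state of $u_t$ is atypical.* Here $\zeta=2e^{-c\sqrt m}$.

*It is typical and shared with a wide node of another tree.* Condition on the other trees. By (6) and (7), the contribution is at most $Ne^LL^C\zeta_0$.

*It is typical and shared with a wide node $u'\ne u_t$ of the same tree, with $|u'|\le t$.* Let $j<t$ be the generation of their last common ancestor, and let $w$ be the word leading from that ancestor to $u'$. After the first edge of this branch, the heights along it have range at most $L+5$. This event is independent of the root and of the weights along $u$. Its probability $\phi(w)$ depends only on $w$, with $\phi=1$ for the empty word. A walk with this range stays in one of $O(L)$ fixed intervals of width $L+6$. So (1) and Lemma A.1 give $\sum_{|w|\le n}\phi(w)\le e^LL^C$.

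Fix $t,j,w$, and put $d=t-j-|w|\ge0$. Equality of the two states means that, for $t-m<i\le t$, letter $i$ of $u$ equals letter $i-d$ of $u'$. The latter is a letter of $w$ if $i-d>j$, and is letter $i-d$ of $u$ otherwise.

- If $d\ge1$, this determines the letters of the state one at a time.
- If $d=0$, the two nodes differ at letter $j+1$. That letter must precede the window, so the state is a suffix of $w$.

In both cases the state of $u_t$ is a fixed function of the letters up to position $t-m$. Thus (7) applies with $\zeta=\zeta_0$. Summing over $j$ and $w$ gives a contribution of at most $e^LL^C\zeta_0$.

Sum the three cases over $t$ and over the trees, and use $L\le Hm-m^{4/5}$. The dirty nodes contribute at most $Ne^{-c\sqrt m}$ to $\mathbb EW$. By Markov's inequality, outside a negligible event they do not account for all of $W$. Hence a node of generation $n$ is expanded.

**Conclusion.** The closed walk of Step 3 has length $n+m$ and weight at least $-\epsilon n-L-2-\theta m$. Since $m/n=o(\epsilon)$, one of its cycles has score at least $-(1+o(1))\epsilon$. The cycle chosen in Step 4 has score at least $z_{\mathcal D}-2/n$. Exploration, entering this cycle, and its last incomplete traversal take $O(T/m^3)$ rounds in total. ∎

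### A.4 Proof of Lemma 4.5

Every path satisfies $\mathbb P(\xi(P)>R)\le e^{-R}p(P)$. From each starting state, the paths of length at most $2K$ have $\sum_Pp(P)\le2K$. A union bound over typical starting states proves the first claim.

For the second claim, fix a typical state $s$ and integers $0\le j<k\le2K$. Consider the walks $P$ of length $k$ that are at $s$ after $j$ steps, and write $s^0$ for the starting state. Then $\sum_Pp(s^0)p(P)=p(s)$, since this is the probability that a given window of an i.i.d. word equals $s$. Restricting to typical $s^0$ gives $\sum_Pp(P)\le e^{2m^{3/4}}$.

By (5), the visited set fails to be $R$-tame with probability at most $4K^2Te^{2m^{3/4}-R}$. This is negligible for $R=\log T+m^{4/5}$. ∎

### A.5 Proof of Lemma 4.6

**Cycles shorter than $K$.** For fixed $k$, the probability that a cycle of length at most $k$ has score in $[-\epsilon_R,0)$ tends to zero. By (2), the expected number of such cycles with length between $k$ and $K$ is at most
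$$C\sum_{k<\ell<K}\ell^{-3/2}e^{C\ell/m^2}\le Ck^{-1/2}+\frac{(\log m)^C}{m}.$$
Letting $k\to\infty$ proves the first claim for cycles shorter than $K$.

**One block.** Put $\eta=\delta/7$, $y_0=\eta R$ and $\beta=2/y_0$. Call a block of $k\in[K,2K]$ consecutive edges *admissible* if its word contains an atypical subword of length $m$, or if its partial weights satisfy $S_j-S_i\le R$ for all $m\le i\le j\le k$. After the first $m$ edges, the states of a block are subwords of its word. So every block of a path or cycle in an $R$-tame set is admissible. We claim that, for large $m$,
$$\mathbb E_{\mathsf Q}[e^{\beta S_k};\ \text{admissible}]\le e^{-(1-5\eta)\epsilon_Rk}.\tag{8}$$

The right side is at least $(\log m)^{-C}$. By Cauchy–Schwarz and Hoeffding's lemma, blocks with an atypical subword contribute at most $e^{C\beta^2k}(2ke^{-c\sqrt m})^{1/2}$, which is negligible.

For the other blocks, the first $m$ steps contribute a factor of at most $e^{\beta\theta m}=O(1)$. Restart the walk after these steps. Define
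$$V_j=S_j-\min_{i\le j}S_i,\qquad\omega=\frac\pi{R+2y_0},\qquad f(x)=\sin(\omega(x+y_0)),$$
$$M_j=f(V_j)\,e^{\beta\min_{i\le j}S_i}\,\mathbf 1\{V_i\le R\text{ for all }i\le j\}.$$
We have $f\ge c$ on $[0,R]$ and $f\ge0$ on $[R,R+\theta]$. For $x\in[-\theta,0]$, concavity gives $f(x)\ge(1+x/y_0)f(0)\ge e^{\beta x}f(0)$. Therefore, whenever $M_j>0$,
$$M_{j+1}\le M_j\,\frac{f(V_j+X_{j+1})}{f(V_j)}.$$

Taylor expansion gives $\mathbb E_{\mathsf Q}f(x+X_1)=f(x)(1-\omega^2\sigma^2/2+O(m^{-3}))$ on $[0,R]$. Since $\omega^2\sigma^2/2\ge(1-4\eta)\epsilon_R$, we get $\mathbb E_{\mathsf Q}M_{k-m}\le Ce^{-(1-4\eta)\epsilon_Rk}$. On the event in the indicator, $e^{\beta S_j}\le Ce^{\beta R}M_j$, and $\beta R$ is constant. The constant factors are absorbed because $\epsilon_Rk\to\infty$. This proves (8).

**Long cycles and paths.** Cut a word of length $\ell\ge K$ into blocks with lengths in $[K,2K]$. These are independent under $\mathsf Q$. With $\epsilon'=(1-\delta)\epsilon_R$, inequality (8) and $\beta\to0$ give
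$$\mathbb E_{\mathsf Q}[e^{-S_\ell};\ S_\ell\ge-\epsilon'\ell,\ \text{all blocks admissible}]\le e^{(1+\beta)\epsilon'\ell-(1-5\eta)\epsilon_R\ell}\le e^{-\eta\epsilon_R\ell}.$$

Every rotation of a cycle in a tame set has only admissible blocks. By (1), a cycle of length at least $K$ violates the first claim with probability at most $\sum_{\ell\ge K}\ell^{-1}e^{-\eta\epsilon_R\ell}$. This tends to zero because $\epsilon_RK\to\infty$.

Likewise, the probability that some path of length $m^4$ in a tame set has weight above $-\epsilon'm^4$ is at most $A^me^{-\eta\epsilon_Rm^4}\to0$. Cutting an arbitrary path into pieces of length $m^4$ proves the second claim. ∎

### A.6 Proof of Lemma 5.1

**Part 1.** Draw a word of length $\ell\in J$, with its weights, under $\mathsf Q$. By Hoeffding's inequality, the first regularity condition and the bound on subpath weights fail with negligible probability.

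A repeated subword at two given positions imposes $r=\min\{\ell,\lfloor m/2\rfloor\}$ equalities between pairs of distinct positions of the word. Each position occurs in at most two of them, so at least $r/3$ involve disjoint pairs. The second regularity condition therefore fails with probability at most $\ell^2p_{\max}^{r/3}$.

A word that satisfies this condition has distinct windows, so it comes from a cycle. The equality case of (1) shows that the sum differs from $\sum_{\ell\in J}\mu_\ell$ by a negligible amount.

**Part 2.** Fix a state $s$ and a length $\ell\in J$. If $\ell\le m$, at most one cycle of length $\ell$ passes through $s$, and if it is regular then $p(\gamma)\le T^{-1-\eta/2}$. If $\ell>m$, the word of any such cycle, read from $s$, ends with $s$. The regular ones then have $\sum p(\gamma)\le e^{-Hm+m^{3/4}}$.

Since $\mathbb P(G_\gamma)\le p(\gamma)$, inequality (5) bounds the sum by
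$$T\,|J|\max\{T^{-1-\eta/2},\,e^{-Hm+m^{3/4}}\}.$$
This is negligible because $\tau<H$.

**Part 3.** Let $\gamma'\ne\gamma$ be a cycle with length in $J$ that meets $\gamma$. Cut $\gamma'$ at its visits to the states of $\gamma$, and call each piece that is not an edge of $\gamma$ an *excursion*. There is at least one excursion. Between excursions $\gamma'$ follows a subpath of $\gamma$, so the list of excursions determines $\gamma'$.

Each of these subpaths has weight at most $m^{3/4}$. Only the first edge of an excursion has a weight fixed by the conditioning. Markov's inequality therefore gives
$$\mathbb P(\gamma'\text{ is lucky}\mid\psi\text{ on }\gamma)\le\prod_{\text{excursions }E}Ce^{m^{3/4}}p(E).$$

Consider an excursion of length $t$ from $s$ to $s'$. If $t\le m/2$, the last $m-t$ letters of $s$ are the first $m-t$ letters of $s'$. By regularity, $s'$ then lies $t$ steps after $s$ on $\gamma$. The excursion would read the same letters as $\gamma$, which is a contradiction. Hence $t>m/2$.

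The endpoint $s'$ prescribes the last $\min\{t,m\}$ letters of the excursion. So the excursions with given $s,s',t$ have $\sum p(E)\le p_{\max}^{m/2}$. There are $O(m^3)$ choices of $(s,s',t)$. The probability in question is thus at most
$$\sum_{j\ge1}\big(Cm^3e^{m^{3/4}}p_{\max}^{m/2}\big)^j,$$
which is negligible. ∎
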